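\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\hd}[1]{\vspace{2mm}\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\Draw}{\textbf{Draw}}
\DeclareMathOperator{\poi}{Poi}
\DeclareMathOperator{\vol}{vol}

\title{Quantum query complexity of sample generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
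Quantum algorithms can estimate the entropy of an unknown distribution $p$ with fewer queries than a classical estimator needs samples. We ask whether they can obtain the samples themselves at a discount. We show that $N$ independent samples can be generated, within joint total variation distance $\delta$, using $O\big(\sqrt{N(S_N(p)+\log(1/\delta))}\big)$ expected queries. Here $S_N(p)$ is the support coverage, the expected number of different symbols among the samples. The algorithm is told nothing about $p$, and the dependence on $S_N(p)$ is optimal near every $p$ whose coverage exceeds an absolute constant. On $n$ symbols the complexity is $\Theta\big(\min\{N,\sqrt{N(n+\log(1/\delta))}\}\big)$. For near-uniform distributions we also find the leading constant: as $N\to\infty$ and then $n\to\infty$, the complexity is $(1+o(1))\sqrt{nN}$. Consequences include tight bounds for sources of bounded $\alpha$-R\'enyi entropy for every $\alpha\in[0,\infty]$, and a black-box speedup for every algorithm that uses many more samples than there are symbols.

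Our algorithm never estimates the probabilities to the accuracy that sampling from an estimate would require. It displaces one oscillator per symbol, all at once, and reads off a Poisson histogram. The lower bounds combine a low-degree approximation of the algorithm's state with hypercontractivity and, for the leading constant, use a sharp uncertainty inequality.
\end{abstract}

\section{Introduction}

\hd{Motivations.}
The cost of a statistical task is traditionally counted in samples. Estimating the Shannon entropy of a distribution $p$ on $[n]$ to constant error, for instance, takes $\Theta(n/\log n)$ of them~\cite{VV}. Many such costs drop when the procedure generating $p$ can be run in superposition. Bravyi, Harrow, and Hassidim~\cite{BHH} showed this for several testing problems. Li and Wu~\cite{LW} showed it for the R\'enyi entropies
\begin{equation}
H_\alpha(p):=\frac{1}{1-\alpha}\log\sum_{i:\,p_i>0}p_i^\alpha ,
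\end{equation}
where the orders $\alpha=1$ (Shannon entropy) and $\alpha=\infty$ are defined as limits. Later improvements and lower bounds appear in \cite{BKT,GL,WZL,XGL}. Li and Wu also treated the \emph{support coverage}
\begin{equation}
S_N(p):=\sum_{i}\big(1-(1-p_i)^N\big).
\end{equation}
This is the quantity behind Corbet's question to Fisher about the number of butterfly species that further trapping would reveal~\cite{FCW}.

Each of these algorithms is designed for one statistic and returns one number. A naturalist might prefer to be handed the catch itself: a data set, distributed like a real one, on which any analysis can be run later. Classically there is little to gain. Axelrod, Garg, Sharan, and Valiant~\cite{AGSV} proved that $T$ samples on $n$ symbols can be amplified to only $T+\Theta(T/\sqrt n)$ samples.

\hd{Main question.}
\emph{How many quantum queries does it take to output $N$ independent samples from $p$?}

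We have not found this question in the literature, but four lines of work are close to it.
\begin{itemize}
\item Superreplication~\cite{DSS,CYH} turns $T$ uses of an unknown gate of fixed dimension into almost $T^2$ parallel uses on most inputs. Our oracle acts on a seed register of unbounded dimension, and our main concern is the dependence on $p$.
\item Hamoudi~\cite{Ham} generates $N\le n$ samples with $\Theta(\sqrt{nN})$ queries to an oracle that returns the \emph{value} $p_i$. In that model $n$ queries reveal $p$, and the difficulty is to locate the heavy symbols. In ours the values are hidden, and the saving appears when symbols repeat.
\item Van Apeldoorn~\cite{vA} learns $p$ to total variation distance $\epsilon$ with $\tilde O(n/\epsilon)$ queries. An estimate $\tilde p$ with $\tilde p^{\otimes N}$ close to $p^{\otimes N}$ needs $\epsilon=O(N^{-1/2})$. This route costs about $n\sqrt N$ queries and saves nothing until $N>n^2$.
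\item Sample-to-query lifting~\cite{WZ,TWZ,CWZ} goes in the opposite direction, simulating $T$ calls to a state-preparation unitary by $O(T^2)$ samples.
\end{itemize}

\hd{Distributions as oracles.}
We use the model of \cite{BHH,LW}. A function $O\colon[R]\to[n]$ encodes the distribution $p$ of $O(s)$ for a uniformly random seed $s$. A query is a possibly controlled application of
\begin{equation}\label{eqn:oracle}
\hat O\ket{s}\ket{y}=\ket{s}\ket{y+O(s)\bmod (n+1)}
\end{equation}
or its inverse. The algorithm knows $n$ and $R$. Querying the uniform superposition of seeds implements a \emph{preparation unitary} for $p$, by which we mean a unitary $U$ on $\C^{n+1}\otimes\mathcal G$, for some space $\mathcal G$, with
\begin{equation}
U\ket{\mathbf 0}=\sum_{i=1}^n\ket{i}\ket{v_i},\qquad \|v_i\|^2=p_i .
\end{equation}
Sections~\ref{sec:master}--\ref{sec:app} use only $U$ and its inverse, so they also apply when $p$ is the output distribution of a quantum circuit.

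An \emph{$(N,\delta)$-sampler} for a class $\mathcal P$ is an algorithm whose output is within total variation distance $\delta$ of $p^{\otimes N}$ on every oracle encoding a $p\in\mathcal P$. It outputs symbols only, with no seeds that would certify them. Let $Q_{N,\delta}(\mathcal P)$ be the least worst-case number of queries of such a sampler, where the worst case includes the choice of $R$.

\hd{Our results.}
The cost of $N$ samples turns out to be the geometric mean of $N$ and the support coverage.

\begin{theorem}[see Section~\ref{sec:coverage}]\label{thm:upper}
For every $N\ge1$ and $0<\delta\le1/3$ there is an $(N,\delta)$-sampler for all distributions whose expected number of queries on $p$ is
$O\big(\sqrt{N(S_N(p)+\log(1/\delta))}\big)$.
\end{theorem}

For example, a Zipf law $p_i=O(i^{-2})$ costs $O(N^{3/4})$ queries at constant error, whatever $n$ is. The dependence on $S_N(p)$ cannot be improved, even if every probability is known in advance up to a factor of two and the error is allowed to be close to $1$. Write $\mathcal B(p):=\{q: p_i/2\le q_i\le 2p_i\ \forall i\}$.

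\begin{theorem}[see Section~\ref{sec:cube}]\label{thm:local}
For all $p$ and $N$, if $0\le\delta<1-19\exp(-10^{-4}S_N(p))$, then
$Q_{N,\delta}(\mathcal B(p))>10^{-4}\sqrt{N S_N(p)}$.
\end{theorem}

Since $\delta$ may be close to $1$, Markov's inequality extends this bound to the expected number of queries. Adding a lower bound for small $\delta$ gives the following tight bounds.

\begin{corollary}[see Section~\ref{sec:match}]\label{cor:classes}
Let $\mathcal D_n$ be the class of all distributions on $[n]$. For $n\ge2$ and $0\le\delta\le1/3$,
\begin{equation}
Q_{N,\delta}(\mathcal D_n)=\Theta\Big(\min\Big\{N,\sqrt{N(n+\log(1/\delta))}\Big\}\Big).
\end{equation}
Fix $\alpha\in[0,\infty]$ and let $1\le H\le\log N$. For the class of all finitely supported $p$ with $H_\alpha(p)\le H$, the value of $Q_{N,1/3}$ is
\begin{itemize}
\item $\Theta\big(N\,(e^{H}/N)^{(1-\alpha)/2}\big)$ when $0\le\alpha<1$;
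\item $\Theta\big(N\sqrt{H/\log N}\big)$ when $\alpha=1$;
\item $\Theta(N)$ when $1<\alpha\le\infty$.
\end{itemize}
\end{corollary}

Thus Shannon entropy is the boundary between the orders that guarantee a polynomial saving and those that guarantee none. Finally, near the uniform distribution we determine the exchange rate exactly: $T$ queries are worth $(1+o(1))T^2/n$ samples. Let $\mathcal U_n:=\mathcal B((1/n,\dots,1/n))$.

\begin{theorem}[see Sections~\ref{sec:uniform} and~\ref{sec:sharp}]\label{thm:sharp}
For every fixed $0<\delta<1$,
\begin{equation}
\lim_{n\to\infty}\liminf_{N\to\infty}\frac{Q_{N,\delta}(\mathcal U_n)}{\sqrt{nN}}
=\lim_{n\to\infty}\limsup_{N\to\infty}\frac{Q_{N,\delta}(\mathcal U_n)}{\sqrt{nN}}=1 .
\end{equation}
\end{theorem}

Table~\ref{tab:summary} collects these bounds. In Section~\ref{sec:app} we apply them to arbitrary sample-based algorithms, to learning in Kullback--Leibler divergence with an optimal number of queries, and to generating whole trajectories of a Markov chain.

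\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
distributions & classical queries & quantum queries (this paper)\\ \hline\hline
all $p$ on $[n]$ & $\Theta(N)$ & $\Theta(\min\{N,\sqrt{nN}\})$\\ \hline
$\mathcal U_n$, as $N\to\infty$ and then $n\to\infty$ & $\Theta(N)$ & $(1+o(1))\sqrt{nN}$\\ \hline
$H_\alpha(p)\le H$, $0\le\alpha<1$ & $\Theta(N)$ & $\Theta(N(e^H/N)^{(1-\alpha)/2})$\\ \hline
$H_1(p)\le H$ & $\Theta(N)$ & $\Theta(N\sqrt{H/\log N})$\\ \hline
$H_\alpha(p)\le H$, $1<\alpha\le\infty$ & $\Theta(N)$ & $\Theta(N)$\\ \hline
\end{tabular}
\caption{The cost of $N$ samples for $\delta=1/3$ and $1\le H\le\log N$.}
\label{tab:summary}
\end{table}

\hd{Techniques.}
After Poissonization, the task is to generate independent counts $K_i\sim\poi(\lambda p_i)$ with $\lambda=\Theta(N)$. These are the photon counts of $n$ oscillators displaced from the vacuum by $\sqrt{\lambda p_i}$. In the momentum basis the vacuum is a Gaussian superposition of vectors $x\in\R^n$, and the displacement is the phase $\exp(\ii\sqrt\lambda\sum_ix_i\sqrt{p_i})$. Imprinting a linear phase on a superposition of typical directions is the idea of Jordan's gradient algorithm~\cite{Jor} and its statistical descendants~\cite{vA,CHJ}.

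The obstacle is that our phase is linear in the amplitudes $\sqrt{p_i}$, which come attached to unknown vectors $v_i$. We give each symbol a register that can hold one copy of its vector. This yields the phase at cost $O(\sqrt\lambda\|x\|)$, but with an uncontrolled sign in front of each $\sqrt{p_i}$. Photon counts do not depend on these signs, and typically $\|x\|\approx\sqrt n$. (See Section~\ref{sec:master}.)

To replace $n$ by $S_N(p)$, we use the oscillators for frequent symbols and amplitude amplification for the rest. A split of this kind also appears in~\cite{Ham}. Here a dummy symbol of known weight tells us when enough frequent symbols have been found. (See Section~\ref{sec:coverage}.) For the leading constant, each register becomes a reservoir holding a superposition of different numbers of copies, in the spirit of catalytic coherence~\cite{Abe}. (See Section~\ref{sec:uniform}.)

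For the lower bounds we purify a random oracle, as in~\cite{Zha}. Changing the distribution then rotates each cell of the oracle, and a query is affected only by the rotation of the cell it reads. The same locality underlies Belovs's bound for distinguishing two distributions~\cite{Bel}. On a cube of nearby distributions it makes the final state a polynomial of degree far below the number of queries, up to a small error. Hypercontractivity shows that such a state cannot imitate the samples. In a continuous version of the argument the state is band-limited, as in the analysis of the Heisenberg limit in~\cite{GDWB}. We bound the volume of its spectrum by its mean width. (See Section~\ref{sec:lower}.)

\hd{Open questions.}
We count only queries, and Algorithm~\ref{algo:master} as written uses more than $N$ qubits. Can the histogram be generated in time close to the query bound? What is the leading constant when $N/n$ stays bounded? What replaces the support coverage when the goal is to produce $N$ copies of a mixed state?

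\hd{Notations.}
Logarithms are natural, $\ii=\sqrt{-1}$, and $\|\cdot\|$ is the Euclidean or operator norm. The distance between distributions is the total variation distance $\tv$. We put $\Lambda:=\sum_i\min\{1,Np_i\}$, and use throughout that
\begin{equation}\label{eqn:Lambda}
1\le S_N(p)\le\Lambda\le2S_N(p).
\end{equation}

\section{Master algorithm}\label{sec:master}

The master algorithm generates the histogram of a Poisson number of samples. It has two ingredients.

The \textbf{first} is Hamiltonian simulation. A unitary $V$ \emph{block-encodes} $B$ if $(\bra{\mathbf 0}\otimes I)V(\ket{\mathbf 0}\otimes I)=B$ for a fixed known ancilla state $\ket{\mathbf 0}$.

\begin{theorem}[\cite{LC,GSLW}]\label{thm:hamsim}
Let $V$ block-encode a Hermitian matrix $B$, and let $t\ge0$ and $0<\eta<1/2$. Then a matrix within $\eta$ of $e^{\ii tB}$ can be block-encoded with $O(t+\log(1/\eta))$ controlled uses of $V$ and $V^\dagger$.
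\end{theorem}

On any input state, this circuit applies $e^{\ii tB}$ and restores its ancillas, up to an error of norm $\sqrt{2\eta}$.

The \textbf{second} is a Hamiltonian built from $U$. Let $W:=\C\ket{\varnothing}\oplus\mathcal G$, and take one copy $W_i$ of $W$ for each symbol. Let $b_i:=\ket{v_i}\bra{\varnothing}$ act on $W_i$, and define
\begin{equation}
X_i:=b_i+b_i^\dagger,\qquad \mathcal H_x:=\sum_{i=1}^n x_iX_i\quad(x\in\R^n).
\end{equation}

\begin{lemma}\label{lem:block}
If $\|x\|\le r$, then $\mathcal H_x/(2r)$ can be block-encoded with two queries. This remains true when $x$ is specified by a control register.
\end{lemma}

\begin{algorithm}[ht]
Set $M=\lceil8\lambda^2/\delta\rceil$ and $r=\sqrt{2n+8\log(1/\delta)+20}$\;
For each symbol $i$, prepare $M$ qubits in $\ket{+}$ and $W_i$ in $\ket{\varnothing}$. Index the computational basis of the qubits by $z\in\{\pm1\}^{n\times M}$, and let $x_i(z)=M^{-1/2}\sum_jz_{ij}$\;
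Controlled on $z$, apply $\exp(\ii\sqrt\lambda\,\mathcal H_{x(z)})$ if $\|x(z)\|\le r$, and the identity otherwise. Use Theorem~\ref{thm:hamsim} with $\eta=\delta^2/8$\label{line:evolve}\;
Measure all qubits in the basis $\{\ket+,\ket-\}$. Output $(K_1,\dots,K_n)$, where $K_i$ is the number of outcomes $\ket-$ for symbol $i$\;
\caption{Generate a Poisson histogram with intensity $\lambda$ and error $\delta$.}
\label{algo:master}
\end{algorithm}

\begin{theorem}\label{thm:master}
For $\lambda>0$ and $0<\delta\le1/3$, the output of Algorithm~\ref{algo:master} is within $\delta$ of $\bigotimes_i\poi(\lambda p_i)$. The algorithm makes $O\big(\sqrt{\lambda(n+\log(1/\delta))}+\log(1/\delta)\big)$ queries.
\end{theorem}

\begin{proof}
\textbf{First}, suppose that Line~\ref{line:evolve} applies $\exp(\ii\sqrt\lambda\,\mathcal H_{x(z)})$ exactly and for every $z$. In terms of the Pauli operators $Z_{ij}$ of the qubits, this unitary is the commuting product
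\begin{equation}
\prod_{i,j}\exp\big(\ii\sqrt{\lambda/M}\;Z_{ij}\otimes X_i\big).
\end{equation}
Different symbols therefore evolve independently. Since $X_i^2\ket\varnothing=p_i\ket\varnothing$, the state $\ket\varnothing$ is a combination of orthogonal eigenvectors of $X_i$ with eigenvalues $\pm\sqrt{p_i}$. Alongside either eigenvector, each qubit of symbol $i$ ends in the state
\begin{equation}
\cos\theta_i\ket+\pm\ii\sin\theta_i\ket-,\qquad\theta_i:=\sqrt{\lambda p_i/M}.
\end{equation}
So for either sign, $K_i$ is a sum of $M$ independent Bernoulli variables of mean $\sin^2\theta_i$.

A Bernoulli variable of mean $a$ is within $a^2$ of $\poi(a)$, and $\poi(a)$ is within $|a-a'|$ of $\poi(a')$. As $0\le\theta^2-\sin^2\theta\le\theta^4/3$, each summand is within $2\theta_i^4$ of $\poi(\theta_i^2)$. The ideal output is thus within $2M\sum_i\theta_i^4\le2\lambda^2/M\le\delta/4$ of the target.

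\textbf{Second}, we account for the truncation and the simulation. For uniform $z$, the $x_i$ are independent and satisfy $\E e^{tx_i}\le e^{t^2/2}$. With $g$ a standard Gaussian,
\begin{equation}
\E e^{x_i^2/4}=\E e^{gx_i/\sqrt2}\le\E e^{g^2/4}=\sqrt2,
\qquad\text{so}\qquad
\Pr[\|x\|>r]\le2^{n/2}e^{-r^2/4}\le e^{-5}\delta^2 .
\end{equation}
The truncation changes the final state by at most $2e^{-5/2}\delta\le\delta/4$. To implement the truncated evolution, apply Lemma~\ref{lem:block} with $x(z)$ replaced by $0$ whenever $\|x(z)\|>r$, and then Theorem~\ref{thm:hamsim} with $t=2r\sqrt\lambda$. This changes the state by at most $\sqrt{2\eta}=\delta/2$ and has the stated cost. The distance between two outcome distributions is at most the Euclidean distance between the states, so the total error is at most $\delta$.
\end{proof}

We now supply the block-encoding.

\begin{proof}[Proof of Lemma~\ref{lem:block}]
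Take the ancilla $\C^{n+1}\otimes W$, and extend $U$ to it by the identity. Let $C_x$ be a unitary, using no queries, with
\begin{equation}
C_x\ket{\mathbf 0}=\Big(\sqrt{1-\|x\|^2/r^2}\,\ket0+\sum_{i=1}^n\frac{x_i}{r}\ket i\Big)\ket\varnothing .
\end{equation}
Let $\Sigma$ swap the ancilla's copy of $W$ with $W_i$ when the first ancilla register holds $i\ge1$, and do nothing when it holds $0$. We have $(\bra\varnothing\otimes I)\,\mathrm{SWAP}\,(\ket{v_i}\otimes I)=\ket{v_i}\bra\varnothing$. Hence
\begin{equation}\label{eqn:Vx}
V_x:=C_x^\dagger\,\Sigma\,U\qquad\text{block-encodes}\qquad\frac1r\sum_ix_ib_i .
\end{equation}
One more ancilla qubit in the state $\ket+$, selecting between $V_x$ and $V_x^\dagger$, gives the average of this matrix and its adjoint, which is $\mathcal H_x/(2r)$. Only $C_x$ depends on $x$, so controlling on $x$ costs no further queries.
\end{proof}

Given independent counts $K_i\sim\poi(\lambda p_i)$, list $K_i$ copies of each $i$ in uniformly random order. The length of the list is $\poi(\lambda)$, and conditioned on the length its entries are independent samples from $p$. We call this \emph{shuffling}. For $\lambda=4N$, the list is shorter than $N$ with probability at most $e^{-4N}(4e)^N\le e^{-N}$.

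\section{Adapting to the support coverage}\label{sec:coverage}

For an integer $1\le m\le N$, let $p^{(m)}$ be the distribution on $[n]\cup\{\bot\}$ with probabilities proportional to $Np_i$ for $i\in[n]$ and to $m$ for a dummy symbol $\bot$. It has a preparation unitary that makes one query, and so does any distribution obtained from it by merging symbols. For $A\subseteq[n]$ put $\mu(A):=N\sum_{i\notin A}p_i$. The subroutine $\Draw(A,m)$ samples $p^{(m)}$ conditioned on the complement of $A$. It returns
\begin{equation}\label{eqn:draw}
\bot\text{ with probability }\frac{m}{m+\mu(A)},\qquad
i\in[n]\setminus A\text{ with probability }\frac{Np_i}{m+\mu(A)} .
\end{equation}

We implement it by fixed-point amplitude amplification~\cite{YLC}. If the marked component of a prepared state has squared norm at least $a$, this procedure uses $O(a^{-1/2})$ preparations and their inverses to raise the squared norm to at least $1/2$, without changing the direction of that component. The dummy symbol guarantees $a=m/(2N)$. So one \emph{attempt} costs $O(\sqrt{N/m})$ queries and succeeds with probability at least $1/2$, and a successful attempt has exactly the distribution \eqref{eqn:draw}. $\Draw$ makes attempts until one succeeds.

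In Algorithm~\ref{algo:coverage}, to abort means to output an arbitrary sequence. Each execution of Line~\ref{line:explore} or Line~\ref{line:rest} aborts if it needs more than $128m$ attempts.

\begin{algorithm}[ht]
Set $A=\emptyset$ and $m=m_0:=\lceil8\log(8/\delta)\rceil$\;
If $m>N$, output $N$ samples obtained by $N$ classical queries and stop\label{line:fallback}\;
Call $\Draw(A,m)$ $m$ times, adding each result other than $\bot$ to $A$ before the next call\label{line:explore}\;
If fewer than $m/2$ of these results are $\bot$, double $m$ and go to Line~\ref{line:fallback}\label{line:test}\;
Merge all symbols of $p^{(m)}$ outside $A$ into one symbol $*$. Run Algorithm~\ref{algo:master} on the result with intensity $4(N+m)$ and error $\delta/4$, obtaining $(K_i)_{i\in A}$ and $K_*$\label{line:poisson}\;
Abort if $K_*>32m$. Otherwise call $\Draw(A,m)$ $K_*$ times with $A$ fixed, and for $i\in[n]\setminus A$ let $K_i$ be the number of results equal to $i$\label{line:rest}\;
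Shuffle $(K_i)_{i\in[n]}$ and output the first $N$ entries. Abort if there are fewer\;
\caption{Generate $N$ samples from an arbitrary distribution with error $\delta$.}
\label{algo:coverage}
\end{algorithm}

\begin{theorem}\label{thm:coverage}
For $0<\delta\le1/3$, Algorithm~\ref{algo:coverage} is an $(N,\delta)$-sampler for all distributions. There is an absolute constant $C$ such that, for every $\sigma\ge S_N(p)+\log(1/\delta)$, it makes more than $C\sqrt{N\sigma}$ queries with probability at most $e^{-\sigma}$.
\end{theorem}

Integrating the tail bound proves Theorem~\ref{thm:upper}. Running the algorithm with error $\delta/2$ and cutting it off also gives a worst-case bound:
\begin{equation}\label{eqn:worst}
Q_{N,\delta}(\mathcal P)=O\Big(\sqrt{N\big(\textstyle\sup_{p\in\mathcal P}S_N(p)+\log(1/\delta)\big)}\Big).
\end{equation}

Call an execution of Line~\ref{line:explore} a \emph{round}, and call the round \emph{final} if at least $m/2$ of its results are $\bot$. The proof rests on the following lemma, which ignores the limit on attempts.

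\begin{lemma}\label{lem:round}
Condition on any history before a round with parameter $m$.
\begin{enumerate}
\item[(a)] The probability that the round is final and ends with $\mu(A)>3m$ is at most $e^{-m/8}$.
\item[(b)] If $m\ge8\Lambda$, the probability that the round is not final is at most $e^{-m/8}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
We \textbf{first} bound the error. Sums over $m$ range over $m_0,2m_0,4m_0,\dots$, and we use $e^{-m_0/8}\le\delta/8$. By Hoeffding's inequality, $128m$ attempts contain fewer than $32m$ successes with probability at most $e^{-16m}$. So the limit on attempts matters with probability at most $\sum_m2e^{-16m}\le\delta/4$, and we may remove it at this price. By Lemma~\ref{lem:round}(a), Line~\ref{line:poisson} is reached with $\mu(A)>3m$ with probability at most $\sum_me^{-m/8}\le\delta/4$. An output from Line~\ref{line:fallback} has exactly the right distribution.

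Now fix $A$ and $m\le N$ with $\mu(A)\le3m$. At the price of another $\delta/4$, Theorem~\ref{thm:master} lets us assume that Line~\ref{line:poisson} returns independent variables $K_i\sim\poi(4Np_i)$ for $i\in A$ and $K_*\sim\poi(4(m+\mu(A)))$. If Line~\ref{line:rest} never aborted, Poisson splitting and \eqref{eqn:draw} would make all of $K_1,\dots,K_n$ independent with $K_i\sim\poi(4Np_i)$. Since $\E K_*\le16m$, it aborts with probability at most $(e/4)^{16m}\le\delta/8$. The shuffled list is too short with probability at most $e^{-N}\le e^{-m_0}\le\delta/8$. These errors add up to $\delta$.

\textbf{Second}, we count queries. A round costs $O(m\sqrt{N/m})=O(\sqrt{Nm})$, and so does Line~\ref{line:rest}. Line~\ref{line:poisson} also costs $O(\sqrt{Nm})$, because $|A|\le2m$ and $\log(4/\delta)\le m\le N$.

Let $\bar m$ be the first of $m_0,2m_0,\dots$ that is at least $16\sigma$. As $m_0\le18\sigma$, we have $\bar m\le32\sigma$, and $\bar m\ge8\Lambda$ by \eqref{eqn:Lambda}. If $\bar m>N$, the whole algorithm costs $O(N)=O(\sqrt{N\sigma})$. Otherwise, by Lemma~\ref{lem:round}(b), the parameter $m$ exceeds $\bar m$ with probability at most $e^{-\bar m/8}\le e^{-\sigma}$. When it does not, the costs form a geometric series with sum $O(\sqrt{N\bar m})$.
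\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
(a) Count the calls that return $\bot$ at a moment when $\mu(A)>3m$. By \eqref{eqn:draw}, each call is counted with conditional probability at most $1/4$. Since $\mu(A)$ never increases, the event in question requires at least $m/2$ counted calls. By the Azuma--Hoeffding inequality this has probability at most $e^{-2m(1/4)^2}=e^{-m/8}$.

(b) At most $\Lambda\le m/8$ symbols satisfy $Np_i\ge1$, and each is returned at most once. The weights $Np_i$ of the other symbols of $[n]$ sum to at most $\Lambda$, so each call returns one of them with conditional probability at most $1/8$. If the round is not final, this happens more than $3m/8$ times. The same inequality applies.
\end{proof}

\section{Application: speeding up sample-based algorithms}\label{sec:app}

By \eqref{eqn:worst}, any algorithm that reads $N$ samples from a distribution on $[n]$ can be run with $O(\sqrt{N(n+\log(1/\delta))})$ queries, and its output distribution changes by at most $\delta$. For a single entropy at constant precision, the dedicated estimators cited in the introduction are cheaper. As a general statement, however, the bound is optimal up to a factor $\sqrt{\log n}$, even for label-invariant decision problems (Proposition~\ref{prop:apps}).

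In the other direction, a promise problem with sample complexity $N$ needs $\Omega(\sqrt N)$ calls to a general preparation unitary~\cite{TWZ,CWZ}. In that model, therefore, \emph{every} promise problem on a bounded alphabet has an exactly quadratic speedup. For the problem of distinguishing two known distributions, this is a theorem of Belovs~\cite{Bel}.

Our next corollary has no logarithmic factors, in contrast with the bound in~\cite{vA}, and it controls a stronger loss. It is optimal by Proposition~\ref{prop:apps} and Pinsker's inequality.

\begin{corollary}
For $0<\epsilon\le1$, $O(n/\epsilon)$ queries suffice to find, with probability at least $2/3$, a distribution $\tilde p$ with $D_{\mathrm{KL}}(p\|\tilde p)\le\epsilon^2$.
\end{corollary}

\begin{proof}
Given $N$ true samples with counts $K_i$, set $\tilde p_i=(K_i+1)/(N+n)$. Since $p_i\,\E[1/(K_i+1)]\le1/(N+1)$,
\begin{equation}
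\E\,D_{\mathrm{KL}}(p\|\tilde p)\le\E\sum_i\frac{p_i^2}{\tilde p_i}-1\le\frac{n-1}{N+1}.
\end{equation}
Take $N=\lceil6n/\epsilon^2\rceil$, apply Markov's inequality, and generate the samples with $\delta=1/6$.
\end{proof}

The samples need not be requested all at once.

\begin{corollary}
Let an oracle $O\colon[n]\times[R]\to[n]$ encode a Markov chain with $E$ nonzero transition probabilities, and let $0<\delta\le1/3$. An entire $N$-step trajectory from a given state can be generated within distance $\delta$ using $O\big(\sqrt{N(E+n\log(N/\delta))}\big)$ expected queries.
\end{corollary}

\begin{proof}
Keep a stock of successors for each state $i$, and use one at each departure from $i$. Just before the $2^j$-th departure, for $j=0,1,\dots$, refill the stock with $2^j$ samples generated with error $\delta/N$. There are at most $N$ refills, so the total error is at most $\delta$.

If $i$ has $E_i$ possible successors, then given the past, this refill costs $O(\sqrt{2^j(E_i+\log(N/\delta))})$ in expectation. Over $N_i$ departures these bounds sum to $O(\sqrt{N_i(E_i+\log(N/\delta))})$. Now use $\sum_iN_i=N$ and the Cauchy--Schwarz inequality.
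\end{proof}

\section{Near-uniform distributions}\label{sec:uniform}

We now remove the constant-factor losses from Algorithm~\ref{algo:master}. This proves the upper bound in Theorem~\ref{thm:sharp}.

\begin{theorem}
Fix $0<\delta<1$. For all large $n$, $\ \limsup_{N\to\infty}Q_{N,\delta}(\mathcal U_n)/\sqrt N\le\sqrt{n+n^{2/3}}$.
\end{theorem}

\begin{proof}
Fix $n$, an integer $J\ge1$, and $\eta>0$, and let $N\to\infty$. Implied constants may depend on $n,J,\eta$, but not on the oracle. Put $\lambda=N+N^{2/3}$, $M=N^3$, and $r^2=n+n^{2/3}$. A $\poi(\lambda)$ variable is at least $N$ with probability $1-o(1)$. The variable $\|x(z)\|^2$ has mean $n$ and variance at most $2n$, so $\Pr[\|x\|>r]\le2n^{-1/3}$.

We shall implement, controlled on $x$ with $\|x\|\le r$, the phase
\begin{equation}\label{eqn:phase}
\exp\Big(\ii\sqrt\lambda\sum_ix_i\sqrt{p_i}\Big),
\end{equation}
leaving the other registers in a state independent of $x$, with error at most $4\eta+o(1)$. By the proof of Theorem~\ref{thm:master}, measuring and shuffling then gives $N$ samples with error at most $2\sqrt2\,n^{-1/6}+4\eta+o(1)$. This is below $\delta$ for large $n$ and small $\eta$.

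The \textbf{first} step is to enlarge the registers. Let $W_i:=\bigoplus_{j=0}^J\mathcal G^{\otimes j}$. Let $b_i$ map $w\in\mathcal G^{\otimes j}$ to $v_i\otimes w$ if $j<J$, and to $0$ if $j=J$. Redefine $\Sigma$ so that, for symbol $i$, it acts on $W\otimes W_i$ by exchanging
\begin{equation}
\ket g\ket w\longleftrightarrow\ket\varnothing\ket{g\otimes w}\qquad(g\in\mathcal G,\ w\in\mathcal G^{\otimes j},\ j<J)
\end{equation}
and fixing the orthogonal complement of these vectors. Then \eqref{eqn:Vx} still holds.

Let $\hat v_i:=v_i/\sqrt{p_i}$. On the span of the vectors $\hat v_i^{\otimes j}$, the operator $X_i=b_i+b_i^\dagger$ is $\sqrt{p_i}$ times the adjacency matrix of a path. So the unit vector
\begin{equation}
\phi_i\propto\sum_{j=0}^J\sin\frac{(j+1)\pi}{J+2}\,\hat v_i^{\otimes j}
\qquad\text{satisfies}\qquad X_i\phi_i=2\kappa\sqrt{p_i}\,\phi_i,\quad\kappa:=\cos\frac{\pi}{J+2}.
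\end{equation}
Since $p_i\ge1/(2n)$, the amplitude amplification of \cite[Theorem 27]{GSLW} prepares $\hat v_i$, with the correct phase, to norm error $\eta'$ using $O(\sqrt n\log(1/\eta'))$ queries. Hence $\bigotimes_i\phi_i$ can be prepared to error $\eta$ with $O(1)$ queries. This is done only once.

The \textbf{second} step is to obtain one phase increment per query. Conjugating \eqref{eqn:oracle} by $y\mapsto-y$ inverts it. A single query can therefore apply $U$ or $U^\dagger$ according to a control qubit, and the Hermitian unitary
\begin{equation}
\mathcal V:=\ket1\bra0\otimes V_x+\ket0\bra1\otimes V_x^\dagger
\end{equation}
costs one query. Let $P$ project its ancilla onto $\ket+\ket{\mathbf 0}$, and let $\Omega:=\ket+\ket{\mathbf 0}\otimes\bigotimes_i\phi_i$. By \eqref{eqn:Vx},
\begin{equation}
P\mathcal V\Omega=a\Omega,\qquad a:=\frac\kappa r\sum_ix_i\sqrt{p_i}\in[-\kappa,\kappa].
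\end{equation}
Thus $\mathcal W:=(2P-I)\mathcal V$ preserves the plane spanned by $\Omega$ and $\mathcal V\Omega$, and has eigenvalues $e^{\pm\ii\arccos a}$ there.

The two eigenphases are at least $\pi/(J+2)$ away from both $0$ and $\pi$. So phase estimation with $O(1)$ queries computes the sign $\pm$ coherently, up to an error of norm $\eta$. We compute it, apply $\mathcal W^{\mp t}$ accordingly, and uncompute it. Up to error $2\eta$ and a known phase, this multiplies $\Omega$ by $e^{\ii t\arcsin a}$. The cost is $t+O(1)$ queries, because $\mathcal W$ and $\mathcal W^{-1}$ differ only in the position of the reflection $2P-I$.

The \textbf{third} step is to linearize the arcsine. At the very start, use amplitude estimation~\cite{BHMT}, which finds a probability to additive error $\epsilon$ with $O(1/\epsilon)$ queries. With $O(N^{1/3})$ queries and failure probability $\eta$, it gives a distribution $\tilde p$ with $|\sqrt{\tilde p_i}-\sqrt{p_i}|=O(N^{-1/3})$ for all $i$. Define $\tilde a\in[-\kappa,\kappa]$ from $\tilde p$ as $a$ was defined from $p$, and choose
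\begin{equation}
t_0:=r\sqrt\lambda/\kappa,\qquad t:=\big\lfloor t_0\sqrt{1-\tilde a^2}\big\rfloor\le t_0 .
\end{equation}
By Taylor's theorem, uniformly in $x$,
\begin{equation}
t\arcsin a=t\arcsin\tilde a+(t_0+O(1))(a-\tilde a)+O\big(t_0(a-\tilde a)^2\big)
=t_0a+(t\arcsin\tilde a-t_0\tilde a)+O(N^{-1/6}).
\end{equation}
The middle term is a known function of $x$ and can be cancelled without queries. What remains is $e^{\ii t_0a}$, which is \eqref{eqn:phase}.

Although $t$ depends on $x$, at most $t_0$ controlled steps serve all $x$. The total cost is $(r/\kappa+o(1))\sqrt N$. Finally, let $J\to\infty$, so that $\kappa\to1$.
\end{proof}

\section{Quantum lower bounds}\label{sec:lower}

We prove three lower bounds by three different methods, and then match them with the algorithms.

Throughout, $\mathcal O(q)$ is an oracle whose $R$ entries are independent samples from $q$. The distribution $\hat q$ that it encodes is supported within the support of $q$ and satisfies $\E\,\tv(\hat q,q)\le\sqrt{n/R}$. Suppose that a sampler has error at most $\delta$ on all distributions that are close enough to $q$ and have the same support. Then its output on $\mathcal O(q)$, averaged over the oracle, is within $\delta+o(1)$ of $q^{\otimes N}$ as $R\to\infty$. None of the bounds below depends on $R$.

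\subsection{Hypercontractivity (the support coverage)}\label{sec:cube}

A \emph{cube of radius $h\in(0,1)$} is a family of distributions $q_z$, indexed by $z\in\{\pm1\}^k$, whose vectors of square roots have the form
\begin{equation}
u_z=\sqrt{1-h^2}\,u+w_z,\qquad w_z:=\sum_{j=1}^kz_jw_j .
\end{equation}
Here $u,w_1,\dots,w_k\in\R^n$ are orthogonal, $\|u\|=1$, and the lengths $h_j:=\|w_j\|$ satisfy $\sum_jh_j^2=h^2$. For a function of $z$, the norm $\|\cdot\|_a$ is the $L^a$ norm under the uniform distribution.

\begin{lemma}\label{lem:degree}
Consider a $T$-query algorithm, a cube of radius $h$, and an integer $D\ge17Th$. There are unit vectors $\Psi_z$ and a projective measurement $\{\Pi_y\}$ such that the algorithm outputs $y$ on $\mathcal O(q_z)$ with probability $\|\Pi_y\Psi_z\|^2$. There is also a vector-valued polynomial $F$ of degree at most $4D$ such that, with $f_y(z):=\|\Pi_yF(z)\|$,
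\begin{equation}
\|\Psi_z-F(z)\|\le2^{-D}\quad\forall z,\qquad\sum_y\|f_y\|_4^2\le4\cdot81^D .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The hypothesis forces $S_N(p)\ge2$. We \textbf{first} place a cube inside $\mathcal B(p)$. Discard the symbols of probability zero, sort the others so that $p_1\ge\dots\ge p_n$, and let $k=\lfloor n/2\rfloor$. For $j\in[k]$ put
\begin{equation}
a_j:=\sqrt{p_{2j-1}}\,\ket{2j-1}+\sqrt{p_{2j}}\,\ket{2j},\qquad h_j:=\tfrac15\sqrt{\min\{p_{2j},1/N\}} .
\end{equation}
Let $w_j$ be a vector of length $h_j$, orthogonal to $a_j$, in the same coordinate plane. In that plane let $u_z$ equal $(1-h_j^2/\|a_j\|^2)^{1/2}a_j+z_jw_j$. If $n$ is odd, let the last coordinate of $u_z$ be $\sqrt{p_n}$.

This defines a cube. The $i$-th coordinate of $u_z$ lies between $0.76\sqrt{p_i}$ and $1.2\sqrt{p_i}$, so $q_z$ satisfies the inequalities defining $\mathcal B(p)$ strictly. By the ordering and \eqref{eqn:Lambda},
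\begin{equation}\label{eqn:info}
Nh^2=\frac1{25}\sum_{j=1}^k\min\{1,Np_{2j}\}\ge\frac{\Lambda-1}{50}\ge\frac{S_N(p)}{100}.
\end{equation}

\textbf{Second}, we compare the output with the target. Suppose a sampler makes $T\le10^{-4}\sqrt{NS_N(p)}$ queries. Then $T\le Nh/1000$ by \eqref{eqn:info}, so Lemma~\ref{lem:degree} applies with $D=\lceil Nh^2/50\rceil$. For $y\in[n]^N$ let $g_y(z):=\sqrt{q_z^{\otimes N}(y)}$. Any two distributions satisfy $1-\tv(\pi,\pi')\le\sum_y\sqrt{\pi(y)\pi'(y)}$. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eqn:overlap}
1-\delta-o(1)\le\E_z\sum_yg_y(z)\,\|\Pi_y\Psi_z\|\le2^{-D}+\sum_y\E_z[g_yf_y]\qquad(R\to\infty).
\end{equation}
By H\"older's inequality, $\E_z[g_yf_y]\le\|g_y\|_1^{1/2}\|g_y\|_2^{1/2}\|f_y\|_4$. Apply H\"older's inequality again to the sum over $y$, with exponents $4,4,2$. Since $\sum_y\|g_y\|_2^2=1$, we get
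\begin{equation}
\sum_y\E_z[g_yf_y]\le2\cdot9^D\Big(\sum_y\|g_y\|_1^2\Big)^{1/4}.
\end{equation}
For independent $z,z'$ we have $0\le\langle u_z,u_{z'}\rangle=1-2\sum_{j:\,z_j\ne z_j'}h_j^2$. Therefore
\begin{equation}
\sum_y\|g_y\|_1^2=\E_{z,z'}\langle u_z,u_{z'}\rangle^N\le\prod_{j=1}^k\frac{1+e^{-2Nh_j^2}}2\le e^{-Nh^2/2},
\end{equation}
where the last step uses $e^{-2t}\le1-t$ for $t=Nh_j^2\le1/25$. Substituting into \eqref{eqn:overlap} yields
\begin{equation}
1-\delta\le2^{-D}+2\cdot9^De^{-Nh^2/8}\le19e^{-Nh^2/100}.
\end{equation}
By \eqref{eqn:info}, this contradicts the hypothesis on $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
Defer all measurements to the end. Store the oracle in $R$ quantum cells, initialized to $u_z^{\otimes R}$. A query is then a unitary $\mathcal Q=\sum_s\ket s\bra s\otimes\mathcal Q_s$, where $\mathcal Q_s$ is controlled on the standard basis of cell $s$ and touches no other cell. The algorithm's output has the same distribution as on $\mathcal O(q_z)$.

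The rotation of the plane spanned by $u$ and $w_z$ that sends $u$ to $u_z$ is
\begin{equation}
\Gamma_z=I+w_zu^{\top}-uw_z^{\top}-\big(1-\sqrt{1-h^2}\big)\big(uu^{\top}+h^{-2}w_zw_z^{\top}\big).
\end{equation}
It has degree at most $2$ in $z$, and $\|\Gamma_z-I\|=\|u_z-u\|\le\sqrt2h$. Change basis in every cell by $\Gamma_z$, and let $\Psi_z$ be the final state in the new basis. The initial state, the algorithm's own gates, and the measurement are now independent of $z$. In the block of $\mathcal Q$ with seed $s$, the rotations of all other cells cancel. So a query becomes
\begin{equation}\label{eqn:rotated}
\sum_s\ket s\bra s\otimes(\Gamma_z^{(s)})^{\top}\mathcal Q_s\,\Gamma_z^{(s)}=\mathcal Q+E_z ,
\end{equation}
where $\Gamma_z^{(s)}$ acts on cell $s$. The matrix $E_z$ has degree at most $4$ in $z$ and norm at most $2\sqrt2h\le3h$.

Expand the product of the $T$ queries, and let $F(z)$ collect the terms with at most $D$ factors $E_z$. The remaining terms have total norm at most
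\begin{equation}
\sum_{j>D}\binom Tj(3h)^j\le\sum_{j>D}\Big(\frac{3eTh}{j}\Big)^j\le2^{-D}.
\end{equation}
Bonami's lemma~\cite[Section 9.1]{OD} says that a real polynomial of degree $d$ on $\{\pm1\}^k$ satisfies $\|f\|_4^2\le3^d\|f\|_2^2$. Write $f_y^2$ as the sum of the squares of the real coordinates of $\Pi_yF$. The triangle inequality in $L^2$ and Bonami's lemma then give $\|f_y\|_4^2\le81^D\|f_y\|_2^2$. Finally, $\sum_y\|f_y\|_2^2=\E_z\|F(z)\|^2\le4$.
\end{proof}

\subsection{Polynomial method (the error dependence)}

The next argument is the standard one for search with small error~\cite{BCWZ}.

\begin{proposition}\label{prop:error}
For $0\le\delta\le1/3$, an $(N,\delta)$-sampler for the distributions supported on $\{1,2\}$ makes $\Omega(\min\{N,\sqrt{N\log(1/\delta)}\})$ queries. For $\delta=0$ it makes at least $N/2$.
\end{proposition}

\begin{proof}
If the sampler makes $T$ queries, the probability that it outputs $(1,\dots,1)$ on $\mathcal O((1-x,x))$ is a polynomial in $x$ of degree at most $2T$~\cite{BBCMW}. These polynomials are bounded on $[0,1]$, so a subsequence converges as $R\to\infty$. Its limit $a$ satisfies $|a(x)-(1-x)^N|\le\delta$ on $[0,1]$. For $\delta=0$ this forces $2T\ge N$.

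At least one query is always needed, so assume $N\ge9$. Increasing $\delta$ if necessary, assume also that $\ell:=\log(1/\delta)\le N/8$. Let $x_0=2\ell/N\le1/4$. Then $a(0)\ge2/3$, while $|a|\le\delta+\delta^2\le4\delta/3$ on $[x_0,1]$. The extremal growth property of Chebyshev polynomials gives
\begin{equation}
e^{\ell/3}\le\frac1{2\delta}\le\Big(\frac{1+\sqrt{x_0}}{1-\sqrt{x_0}}\Big)^{2T}\le e^{6T\sqrt{x_0}} .
\end{equation}
Hence $T\ge\sqrt{N\ell}/26$.
\end{proof}

\subsection{Uncertainty principle (the leading constant)}\label{sec:sharp}

The \emph{spectrum} of a function on $\R^d$ is the support of its Fourier transform, taken with kernel $e^{-\ii\langle x,\theta\rangle}$. Every seminorm $\nu$ on $\R^d$ is the support function of a symmetric compact convex set $\mathcal K_\nu$. We use two classical theorems.
\begin{itemize}
\item (Paley--Wiener--Schwartz~\cite[Theorem 7.3.1]{Hor}.) If $f$ is entire on $\C^d$ and $|f(\theta+\ii\xi)|\le e^{\nu(\xi)}$ for all $\theta,\xi\in\R^d$, then the spectrum of $f$ lies in $\mathcal K_\nu$.
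\item (Urysohn; see~\cite{Sch}.) The volume of $\mathcal K_\nu$ is at most that of the ball whose radius is the average of $\nu$ over the unit sphere.
\end{itemize}
We also use the following consequence of the sharp Hausdorff--Young inequality.

\begin{lemma}[Appendix~\ref{app:uncertainty}]\label{lem:uncertainty}
For every $0<\beta<1$ there is $c>0$, independent of $d$, with the following property. If $f\in L^2(\R^d)$ has spectrum in $\mathcal K$ and $\vol(B)\vol(\mathcal K)\le(\beta\pi e)^d$, then $\int_B|f|^2\le e^{-cd}\int|f|^2$.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}]
Fix $0<\tau<1$, and choose $\epsilon>0$ with $(1+\epsilon)(\tau+\epsilon)<1$. Let $n$ be large, and suppose that for infinitely many $N$ there is an $(N,\delta)$-sampler for $\mathcal U_n$ with $T\le\tau\sqrt{nN}$ queries. Limits in $N$ are taken along these values, with $R=N^3$.

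Let $u=n^{-1/2}(1,\dots,1)$, and identify $u^\perp$ with $\R^d$, where $d=n-1$. For $\theta\in u^\perp$ put
\begin{equation}
\gamma_\theta:=\theta u^\top-u\theta^\top,\qquad\Gamma_\theta:=\exp(\gamma_\theta/\sqrt N).
\end{equation}
Let $q_\theta$ consist of the squared coordinates of $\Gamma_\theta u=u+\theta/\sqrt N+O(\|\theta\|^2/N)$.

\textbf{First}, the samples locate $\theta$. For a sequence $y\in[n]^N$ with counts $K_i$, let $\hat\theta(y)$ be the projection of $(\sqrt{K_i})_i$ onto $u^\perp$. For fixed $\theta$ and $y\sim q_\theta^{\otimes N}$, the central limit theorem and the delta method show that $\hat\theta-\theta$ converges to a centered Gaussian with covariance $I_d/4$. Put $\rho=(1+\epsilon)\sqrt n/2$. If $n$ is large, the sampler's output on $\mathcal O(q_\theta)$ therefore satisfies
\begin{equation}\label{eqn:locate}
\liminf_{N\to\infty}\Pr\big[\|\hat\theta-\theta\|\le\rho\big]\ge\frac{1-\delta}2\qquad\forall\theta\in\R^d .
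\end{equation}

\textbf{Second}, the final state is nearly band-limited in $\theta$. Rotate the cells by $\Gamma_\theta$ as in \eqref{eqn:rotated}, and let $\gamma_\theta$ act on the cell being queried. Since $\|\gamma_\theta\|=\|\theta\|$, a query becomes
\begin{equation}
\mathcal Q\,e^{-\mathcal Q^{-1}\gamma_\theta\mathcal Q/\sqrt N}e^{\gamma_\theta/\sqrt N}
=\mathcal Q\,e^{L_\theta/\sqrt N}+O(\|\theta\|^2/N),
\qquad L_\theta:=\gamma_\theta-\mathcal Q^{-1}\gamma_\theta\mathcal Q .
\end{equation}
Let $\Phi(\theta)$ be the final state when the error terms are dropped. For real $\theta$ the matrix $L_\theta$ is anti-Hermitian, so $\Phi(\theta)$ is a unit vector. It is within $O(T\|\theta\|^2/N)=o(1)$ of the true state.

In the Fourier basis of the answer register, $\mathcal Q$ acts on the queried cell as a power of $Z:=\mathrm{diag}(e^{2\pi\ii j/(n+1)})_{j\in[n]}$. Hence, for $\xi\in\R^d$,
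\begin{equation}
\|L_\xi\|\le\nu(\xi):=\max_{1\le k\le n}\|\gamma_\xi-Z^{-k}\gamma_\xi Z^k\| .
\end{equation}
Because $L_\theta$ is linear in $\theta$, the function $\Phi$ extends to an entire function on $\C^d$. We have $\|e^{A+A'}\|\le e^{\|A'\|}$ whenever $A$ is anti-Hermitian, and so
\begin{equation}\label{eqn:growth}
\|\Phi(\theta+\ii\xi)\|\le\exp\big(\tau\sqrt n\,\nu(\xi)\big).
\end{equation}

\textbf{Third}, we average $\nu$ over the sphere. For a unit vector $\xi$, let $P$ project onto the span of $u$ and $\xi$. Then $-P\preceq\ii\gamma_\xi\preceq P$, so
\begin{equation}
\|\gamma_\xi-Z^{-k}\gamma_\xi Z^k\|\le\|P+Z^{-k}PZ^k\|\le1+\|PZ^kP\| .
\end{equation}
In the basis $u,\xi$, the entries of $PZ^kP$ are $u^\top Z^ku$, $u^\top Z^k\xi$ (twice), and $\xi^\top Z^k\xi$. They are $2$-Lipschitz functions of $\xi$. Since $\operatorname{tr}Z^k=-1$, their means are $-1/n$, $0$, and $-1/n$. By concentration of measure on the sphere and a union bound over $k$, the average of $\nu$ is at most $1+O(\sqrt{(\log n)/n})$.

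To conclude, fix a Schwartz function $\varphi$ with $\int|\varphi|^2=1$ and spectrum in the unit ball. By \eqref{eqn:growth}, every coordinate of $\varphi\,\Pi_y\Phi$ has spectrum in the set $\mathcal K$ with support function $\tau\sqrt n\,\nu(\xi)+\|\xi\|$. For large $n$, Urysohn's inequality bounds $\vol(\mathcal K)$ by the volume of a ball of radius $(\tau+\epsilon)\sqrt n$. A ball of radius $a$ has volume at most $(2\pi ea^2/d)^{d/2}$. So the ball $B_y$ of radius $\rho$ around $\hat\theta(y)$ satisfies
\begin{equation}
\vol(B_y)\vol(\mathcal K)\le\big(\pi e\,(1+\epsilon)(\tau+\epsilon)\,n/d\big)^d\le(\beta\pi e)^d
\end{equation}
for all large $n$ and some $\beta<1$ independent of $n$. Apply Lemma~\ref{lem:uncertainty} to each coordinate and sum over the coordinates and over $y$:
\begin{equation}
\int|\varphi(\theta)|^2\sum_{y:\,\theta\in B_y}\|\Pi_y\Phi(\theta)\|^2\,d\theta\le e^{-cd}.
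\end{equation}
By \eqref{eqn:locate} and Fatou's lemma, $(1-\delta)/2\le e^{-cd}$. This is false for large $n$.
\end{proof}

\subsection{Matching the upper bounds}\label{sec:match}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
For $\mathcal D_n$, the upper bound is the better of \eqref{eqn:worst} and $N$ classical queries. The uniform distribution has coverage at least $\min\{n,N\}/2$. So Theorem~\ref{thm:local} gives the lower bound $\Omega(\min\{N,\sqrt{nN}\})$ once $\min\{n,N\}$ exceeds a constant. Proposition~\ref{prop:error} covers the remaining case and the dependence on $\delta$.

For the entropy classes, we must show $Q_{N,1/3}=\Theta(\sqrt{N\sigma})$, where
\begin{equation}
\sigma=N^\alpha e^{(1-\alpha)H}\ \ (\alpha<1),\qquad\sigma=NH/\log N\ \ (\alpha=1),\qquad\sigma=N\ \ (\alpha>1).
\end{equation}
The upper bound follows from \eqref{eqn:worst} once we check that $\Lambda\le3\sigma$. This is trivial for $\alpha>1$, and for $\alpha<1$ it follows from $\min\{1,t\}\le t^\alpha$. For $\alpha=1$, at most $\sqrt N\le\sigma$ symbols have $p_i\ge N^{-1/2}$, and the others have total probability at most $2H/\log N$.

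For the lower bound, let $p$ have $k\le N$ symbols of probability $1/(4N)$ and one symbol carrying the rest. Then $S_N(p)\ge k/5$. In any $q\in\mathcal B(p)$, each of the $k$ small symbols has probability at most $1/(2N)$. The following choices of $k$ ensure that $H_\alpha(q)\le H$.
\begin{itemize}
\item For $\alpha<1$, we have $\sum_iq_i^\alpha\le1+kN^{-\alpha}$. Take $k=\lfloor N^\alpha(e^{(1-\alpha)H}-1)\rfloor$.
\item For $\alpha=1$, we have $H_1(q)\le\log2+\frac{k}{2N}\log N$. Take $k=\lfloor\sigma/2\rfloor$.
\item For $\alpha>1$, we have $(1-1/\alpha)H_\alpha(q)\le-\log(1-\frac k{2N})\le k/N$. Take $k=\lfloor(1-1/\alpha)N\rfloor$.
\end{itemize}
In each case $k+1=\Omega(\sigma)$. If $k$ exceeds a large constant, apply Theorem~\ref{thm:local}. Otherwise $\sigma=O(1)$, and Proposition~\ref{prop:error} suffices, because distributions on two symbols have $H_\alpha\le\log2\le H$.
\end{proof}

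Lemma~\ref{lem:degree} also gives the two optimality claims of Section~\ref{sec:app}.

\begin{proposition}\label{prop:apps}
There is an absolute constant $C$ such that the following hold for $n\ge C$.
\begin{enumerate}
\item[(a)] For $0<\epsilon\le1/50$, learning a distribution on $[n]$ to distance $\epsilon$ with probability $2/3$ takes $\Omega(n/\epsilon)$ queries.
\item[(b)] For $N\ge Cn\log n$, some label-invariant promise problem on $[n]$ is solvable with $N$ samples but takes $\Omega(\sqrt{nN/\log n})$ queries.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $k=\lfloor n/2\rfloor$ and $0<\beta\le1$. Obtain $q_z$ from the uniform distribution by moving probability $\beta/n$ from symbol $2j$ to symbol $2j-1$ whenever $z_j=-1$. On each pair of symbols, the two possible vectors of square roots have equal length, so their half-sum and half-difference are orthogonal. Hence this is a cube, and its radius is $h\le\beta/2$. Apply Lemma~\ref{lem:degree} with $D=5+\lceil17Th\rceil$ and large $R$. In both parts we show that $D=\Omega(n)$, which gives $T=\Omega(n/\beta)$.

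(a) Take $\beta=50\epsilon$, and round the learner's output to the nearest $q_y$, $y\in\{\pm1\}^k$. With probability at least $0.6$ we have $\tv(q_y,q_z)\le4\epsilon$, so that $y$ and $z$ differ in at most $k/4$ places. For fixed $y$, this holds for at most a fraction $e^{-k/8}$ of all $z$. Using $\|\Pi_y\Psi_z\|^2\le2f_y^2+2\|\Pi_y(\Psi_z-F(z))\|^2$ and the Cauchy--Schwarz inequality,
\begin{equation}
0.6\le2e^{-k/16}\sum_y\|f_y\|_4^2+2\cdot4^{-D}\le8\cdot81^De^{-k/16}+0.01 .
\end{equation}
Thus $D=\Omega(n)$.

(b) Take $\beta=\sqrt{Cn\log n/N}$. The problem is to find the parity of the number of $p_i$ above $(1+\beta/2)/n$, given that no $p_i$ is within $\beta/(4n)$ of this threshold. For large $C$, Chernoff and union bounds show that $N$ samples classify all symbols correctly with probability $2/3$. On $q_z$ the answer is the parity of $z$. The acceptance probability of a $T$-query algorithm is within $3\cdot2^{-D}<0.1$ of $f_{\mathrm{accept}}^2$, a polynomial of degree at most $8D$. So $f_{\mathrm{accept}}^2-1/2$ represents the parity of $z$ in sign. It therefore has a nonzero coefficient on $z_1\cdots z_k$, and $8D\ge k$.
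\end{proof}

\appendix
\section{Lemma~\ref{lem:uncertainty}: An uncertainty inequality for volumes}\label{app:uncertainty}

Here $\hat f$ denotes the unitary Fourier transform with kernel $e^{-2\pi\ii\langle x,\theta\rangle}$, and norms are taken with respect to Lebesgue measure. The Babenko--Beckner inequality~\cite{Bec} states that, for $1<a\le2$ and $1/a+1/b=1$,
\begin{equation}
\|f\|_b\le\big(a^{1/a}b^{-1/b}\big)^{d/2}\,\|\hat f\|_a .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:uncertainty}]
For $0<s<1$, take $1/a=(1+s)/2$ and $1/b=(1-s)/2$. The support of $\hat f$ has volume at most $\vol(\mathcal K)/(2\pi)^d$. H\"older's inequality gives
\begin{equation}
\int_B|f|^2\le\vol(B)^s\,\|f\|_b^2,\qquad
\|\hat f\|_a^2\le\Big(\frac{\vol(\mathcal K)}{(2\pi)^d}\Big)^s\|f\|_2^2 .
\end{equation}
Combining the three inequalities,
\begin{equation}
\int_B|f|^2\le\Big[\Big(\frac{\beta e}2\Big)^sa^{1/a}b^{-1/b}\Big]^d\,\|f\|_2^2 .
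\end{equation}
Expanding $-t\log t$ around $t=1/2$ shows that $\log(a^{1/a}b^{-1/b})=s(\log2-1)+O(s^3)$. The logarithm of the bracket is therefore $s\log\beta+O(s^3)$, which is negative for a small enough $s$ depending only on $\beta$.
\end{proof}

\end{document}
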